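# Inference after discretizing unobserved heterogeneity when the averages cross

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step grouped fixed effects estimators cluster units and dates on averages of the data, which are assumed to be injective in the latent effects. Unless there are more than twice as many averages as latent dimensions, this assumption fails on an open set of models. We study what then happens in a linear panel with nonseparable two-way heterogeneity. For almost every model, having two more averages than latent dimensions gives essentially the same error bound as injectivity. With one regressor and scalar effects, the averages trace two plane curves. If both curves cross themselves, the estimator acquires a bias of the same order as its standard error, which we compute. Splitting the clusters removes it.

## 1 Introduction

Clustering can control for continuous heterogeneity only if the variables being clustered reveal it. Bonhomme, Lamadon and Manresa (2022) formalize this by requiring their limits to be injective in the latent effects. Under that requirement, Beyhum and Mugnier (2025, henceforth BM) obtain valid inference on $\beta\in\mathbb R^K$ in the model
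$$
y_{it}=x_{it}^\top\beta+f(\alpha_i,\gamma_t)+v_{it},\qquad x_{it}=h(\alpha_i,\gamma_t)+u_{it},\tag{1}
$$
where $i\le N$, $t\le T$, the functions $f$ and $h$ are unknown and smooth, and $\alpha_i\in\mathbb R^{K_\alpha}$ and $\gamma_t\in\mathbb R^{K_\gamma}$ are unobserved. They apply k-means to the $K+1$ averages of $(x_{it},y_{it})$ by unit and by date, and then run a regression with two-way grouped effects.

In a linear factor model, injectivity is a rank condition as in Pesaran (2006), and it holds generically once $K+1\ge K_\alpha$. Nonlinear maps behave differently. If $K=K_\alpha=1$, the limit of the unit averages traces a curve in the plane. This curve may cross itself, and no small perturbation removes a transversal crossing. Injectivity becomes generic only when $K+1>2K_\alpha$ (Whitney, 1936). This paper asks how the estimator behaves in a typical model in which the averages do cross.

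We give three results. First, for almost every model, the approximation bias is controlled by the numbers of *spare* averages, $K+1-K_\alpha$ and $K+1-K_\gamma$. Two spare averages are almost as good as injectivity, in any dimension.

Second, the leading case $K=K_\alpha=K_\gamma=1$ is exactly critical. A crossing confuses a fraction of order $T^{-1/2}$ of the units, or $N^{-1/2}$ of the dates. The second step makes a large error only when both the unit and the date are confused. The resulting bias is of order $(NT)^{-1/2}$, with an explicit constant that does not depend on $N/T$. The limiting coverage of the usual confidence interval can be arbitrarily close to zero.

Third, splitting each cluster into a logarithmic number of pieces restores valid inference in that case. It suffices that $\max(N,T)\le\min(N,T)^{5-\eta}$ for some $\eta>0$. BM need the exponent $3$, together with injectivity.

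The second-step regression comes from Freeman and Weidner (2023), who derive rates of convergence. After BM, the closest work is by Freeman and Kristensen (2026a,b), who replace averages with singular functions of the heterogeneity. Their first paper proves asymptotic normality and observes that two-way transformations are insensitive to first-order errors in the effects. Their second proves that finitely many singular functions are injective under a uniform rank condition. Without that condition some types may remain conflated, and inference requires assuming that the conflation vanishes fast enough. We impose no rank condition on the interaction between the effects, derive the rate of conflation, and find its contribution to the limit law.

Our genericity argument adapts covering arguments from the theory of almost-sure embeddings. In particular, Barański, Gutman and Śpiewak (2023) show that one spare coordinate generically gives a pointwise Hölder inverse. We need the Hölder constant to be integrable, which is where the second spare coordinate matters. Our analysis of k-means uses exchanges of centers, as in Kanungo et al. (2004) and Graf, Luschgy and Pagès (2012).

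Section 2 describes the estimators, Section 3 states the assumptions and results, Section 4 works out an example, and Section 5 concludes. Proofs are in the Appendix.

## 2 Two-step estimation and double differences

### 2.1 Two-step estimation

Write $z_{it}:=(x_{it}^\top,y_{it})^\top=H(\alpha_i,\gamma_t)+\xi_{it}$, where $H:=(h^\top,h^\top\beta+f)^\top$ and $\xi_{it}:=(u_{it}^\top,u_{it}^\top\beta+v_{it})^\top$. Take $N$ and $T$ even. Halving the units and the dates gives four folds $\mathcal O_d=\mathcal N_d\times\mathcal T_d$.

**Step 1 (Clustering).** For each fold, compute
$$
a_i^d:=\frac2T\sum_{t\notin\mathcal T_d}z_{it}\quad(i\in\mathcal N_d),\qquad b_t^d:=\frac2N\sum_{i\notin\mathcal N_d}z_{it}\quad(t\in\mathcal T_d).
$$
Minimize the k-means criterion for the $a_i^d$ with $G$ centers, and for the $b_t^d$ with $C$ centers. Break ties by a fixed rule, and call the labels $g_i$ and $c_t$.

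**Step 2 (Regression).** Within fold $d$, let
$$
(\Pi_dw)_{it}:=w_{it}-\bar w_{g_it}-\bar w_{ic_t}+\bar w_{g_ic_t},
$$
where bars denote averages over the indicated clusters. BM's cross-fitted estimator $\widehat\beta^{\rm CF}$ is the pooled least squares coefficient of $\Pi_dy$ on $\Pi_dx$. Their baseline estimator $\widehat\beta$ uses the whole panel in both steps.

**Splitting the clusters.** For $i,j\in\mathcal N_d$, let
$$
\widehat d(i,j):=\max_{l\in\mathcal N_d\setminus\{i,j\}}\Big|\frac2T\sum_{t\notin\mathcal T_d}(z_{it}-z_{jt})^\top z_{lt}\Big|.
$$
This is a version of the pseudo-distance of Zhang, Levina and Zhu (2017). Mugnier (2025) uses it for grouping, and BM simulate it as a substitute for k-means. We use it only to build a coarse partition.

Take the first unassigned unit as a leader, group it with all unassigned units within pseudo-distance $1/\log N$ of it, and repeat. Intersect these groups with the k-means clusters. Treat the dates symmetrically, with threshold $1/\log T$. Applying Step 2 to the finer clusters gives the split estimator $\widehat\beta^{\rm S}$.

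### 2.2 Link with double differences

Lemma 2 in the Appendix shows that the heterogeneity enters the estimator through
$$
B_{NT}:=\frac1{NT}\sum_d\sum_{(i,t)\in\mathcal O_d}(\Pi_dh)_{it}(\Pi_df)_{it}.
$$
To describe this term, draw a unit $I$ uniformly from $\mathcal N_d$, and then a unit $J$ uniformly from the cluster of $I$. The pair $(I,J)$ is exchangeable. Let $\pi_d^\alpha$ be the law of $(\alpha_I,\alpha_J)$ given the sample, and define $\pi_d^\gamma$ likewise. For $p=(\alpha,\alpha')$ and $q=(\gamma,\gamma')$, put
$$
\Delta F(p,q):=F(\alpha,\gamma)-F(\alpha',\gamma)-F(\alpha,\gamma')+F(\alpha',\gamma').
$$
The matrix that removes unit-cluster means is the expectation of $\frac12|\mathcal N_d|(e_I-e_J)(e_I-e_J)^\top$, where the $e_i$ are coordinate vectors. Its tensor product with the analogous matrix for dates is $\Pi_d$. Hence, for any functions $F_1$ and $F_2$,
$$
\frac1{|\mathcal O_d|}\sum_{\mathcal O_d}(\Pi_dF_1)_{it}(\Pi_dF_2)_{it}=\frac14\iint\Delta F_1\,\Delta F_2\,d\pi_d^\alpha\,d\pi_d^\gamma.\tag{2}
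$$
Write $\lesssim$ for inequality up to a constant. On a convex domain, bounded mixed derivatives give $\|\Delta H\|\lesssim\|\alpha-\alpha'\|\,\|\gamma-\gamma'\|$. Therefore
$$
\|B_{NT}\|\lesssim E_{NT}:=\frac1{NT}\sum_d\sum_{\mathcal O_d}\|(\Pi_dH)_{it}\|^2\lesssim\sum_dD_d^\alpha D_d^\gamma,\tag{3}
$$
where $D_d^\alpha:=\int\|\alpha-\alpha'\|^2d\pi_d^\alpha$ and $D_d^\gamma$ is analogous. The two clustering errors multiply, so each can be much larger than it is under injectivity.

We use (3) in place of Lemma 7 of BM. The last step in the proof of that lemma bounds a mean of squares by a squared mean, which is not valid in general. On convex supports, (3) and their Lemma 2 recover its conclusion.

## 3 Asymptotic theory

### 3.1 Assumptions

**Assumption 1 (Heterogeneity).** The sequences $(\alpha_i)$ and $(\gamma_t)$ are i.i.d. and mutually independent. They have continuous positive densities $\mu$ and $\nu$ on compact cubes $\mathcal A$ and $\Gamma$. The function $H$ is $C^2$ on $\mathcal A\times\Gamma$.

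**Assumption 2 (Errors).** Given the $\sigma$-field $\mathcal F$ generated by the effects, all $u_{it}$ and $v_{it}$ are independent and centered, with uniformly bounded moments of some order greater than two. The sample averages of $u_{it}u_{it}^\top$ and $\mathbb E[v_{it}^2u_{it}u_{it}^\top\mid\mathcal F]$ converge in probability to positive definite matrices $\Sigma_U$ and $\Omega$.

**Assumption 3 (Asymptotics).** The numbers $G$ and $C$ are deterministic, $N,T,G,C\to\infty$, $G\log N=o(N)$, and $C\log T=o(T)$.

Assumption 1 strengthens BM's sufficient condition of i.i.d., compactly supported effects by requiring densities. Assumption 2 is their condition on the errors. By the conditional Lyapunov theorem,
$$
Z_{NT}:=\Sigma_U^{-1}\frac1{\sqrt{NT}}\sum_{i,t}u_{it}v_{it}\xrightarrow{d}\mathcal N(0,V),\qquad V:=\Sigma_U^{-1}\Omega\Sigma_U^{-1}.
$$

The averages have limits $\varphi^\alpha(\alpha):=\mathbb EH(\alpha,\gamma_1)$ and $\varphi^\gamma(\gamma):=\mathbb EH(\alpha_1,\gamma)$. We use two substitutes for their injectivity.

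For $\theta\in[0,2]$, call a map $\varphi$ on a cube **$\theta$-injective** if the function
$$
L_\theta(\alpha):=\sup_{\alpha'\ne\alpha}\frac{\|\alpha-\alpha'\|^2}{\|\varphi(\alpha)-\varphi(\alpha')\|^\theta}
$$
is integrable. Every map is $0$-injective. A map with a Lipschitz inverse, as in BM, is $2$-injective.

A plane curve $\varphi$ has **normal crossings** if:

- its derivative $\dot\varphi$ never vanishes;
- it takes no value three times;
- any two points with the same image are interior and have linearly independent tangents.

Its *crossings* are the pairs $\alpha<\alpha'$ with $\varphi(\alpha)=\varphi(\alpha')$. They are isolated and bounded away from the diagonal, so there are finitely many.

A property holds for **almost every model** if, for every $C^2$ function $H_0$, it holds for
$$
H(\alpha,\gamma)=H_0(\alpha,\gamma)+A_\alpha\alpha+A_\gamma\gamma
$$
for Lebesgue-almost all matrices $(A_\alpha,A_\gamma)$. This is a form of prevalence (Hunt, Sauer and Yorke, 1992). Only additive linear terms are perturbed, so the interaction between $\alpha$ and $\gamma$ is arbitrary.

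Define the numbers of spare averages, capped at two, by
$$
s_\alpha:=\min\{2,(K+1-K_\alpha)_+\},\qquad s_\gamma:=\min\{2,(K+1-K_\gamma)_+\}.
$$

**Lemma 1.** *Under Assumption 1, the following hold for almost every model.*

*(i) The map $\varphi^\alpha$ is $\theta$-injective for all $\theta\in[0,s_\alpha)$, and $\varphi^\gamma$ is $\theta$-injective for all $\theta\in[0,s_\gamma)$.*

*(ii) If $K=K_\alpha=K_\gamma=1$, both curves have normal crossings.*

### 3.2 Asymptotic results for almost every model

Let $\epsilon_\alpha:=T^{-1/2}+G^{-1/K_\alpha}$ and $\epsilon_\gamma:=N^{-1/2}+C^{-1/K_\gamma}$. Each is the sum of a noise level and a discretization error.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose $\varphi^\alpha$ is $\theta_\alpha$-injective and $\varphi^\gamma$ is $\theta_\gamma$-injective, with $\theta_\alpha+\theta_\gamma>0$. Then*
$$
\widehat\beta^{\rm CF}-\beta=\frac{Z_{NT}+o_P(1)}{\sqrt{NT}}+O_P\big(\epsilon_\alpha^{\theta_\alpha}\epsilon_\gamma^{\theta_\gamma}\big).
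$$

Combining Theorem 1 with Lemma 1 gives a condition on dimensions alone.

**Corollary 1.** *Let Assumptions 1–2 hold, with $N\asymp T$, $G=\lfloor N/\log^2N\rfloor$ and $C=\lfloor T/\log^2T\rfloor$. If*
$$
\frac{s_\alpha}{\max(K_\alpha,2)}+\frac{s_\gamma}{\max(K_\gamma,2)}>1,\tag{4}
$$
*then $\sqrt{NT}(\widehat\beta^{\rm CF}-\beta)\xrightarrow{d}\mathcal N(0,V)$ for almost every model.*

For example, three-dimensional effects on both sides need four regressors, whereas generic injectivity needs six. With a scalar time effect and $K\ge2$, condition (4) allows every $K_\alpha\le K$. BM's sufficient conditions for balanced panels require $K_\alpha\le3$ even under injectivity.

The next result shows that the powers of the noise levels come from the information in the averages, whatever the clustering rule. Singleton clusters are excluded because they remove observations from the regression.

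**Proposition 1.** *For all $K,K_\alpha,K_\gamma$, there are a design satisfying Assumptions 1–2, a function $H_0$, and a nonempty open set of $(A_\alpha,A_\gamma)$ with the following property. In each fold, let the unit partition be any function of $(a_i^d)$ and the date partition any function of $(b_t^d)$, both without singletons. Then the first coordinate of $B_{NT}$ is nonnegative, and its mean is $\gtrsim T^{-s_\alpha/2}N^{-s_\gamma/2}$.*

When $N\asymp T$ and $K_\alpha,K_\gamma\le2$, this lower bound is $o((NT)^{-1/2})$ exactly when (4) holds.

### 3.3 The bias with one regressor

With one regressor and scalar effects, the left side of (4) equals one.

**Assumption 4 (Scalar case).** We have $K=K_\alpha=K_\gamma=1$, and both curves have normal crossings. The arrays $(u_{it})$ and $(v_{it})$ are i.i.d. and independent of the effects. Their entries have Lebesgue densities and variances $\sigma_u^2$ and $\sigma_v^2$.

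By Lemma 1, the condition on the curves holds for almost every model. Let $\mathcal X_\alpha$ and $\mathcal X_\gamma$ be their sets of crossings, and let $\phi_\Sigma$ be the centered normal density with covariance $\Sigma:=\operatorname{Var}(\xi_{it})$. For $p=(\alpha,\alpha')\in\mathcal X_\alpha$, define
$$
\lambda_\alpha(w):=\mu(\alpha)\int_{\mathbb R}\phi_\Sigma\big(w-s\dot\varphi^\alpha(\alpha)\big)\,ds,\qquad
\omega_p:=\int_{\mathbb R^2}\frac{\lambda_\alpha(w)\lambda_{\alpha'}(w)}{\lambda_\alpha(w)+\lambda_{\alpha'}(w)}\,dw.
$$
The functions $\lambda_\alpha$ and $\lambda_{\alpha'}$ are the local intensities of averages from the two branches, and $\omega_p$ measures their overlap. It is positive, and it is finite because the integrand is at most the integrable Gaussian function $\sqrt{\lambda_\alpha\lambda_{\alpha'}}$. Define $\omega_q$ for $q\in\mathcal X_\gamma$ in the same way, and put
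$$
b:=\frac1{\sigma_u^2}\sum_{p\in\mathcal X_\alpha}\sum_{q\in\mathcal X_\gamma}\omega_p\,\omega_q\,\Delta h(p,q)\,\Delta f(p,q).
$$

**Theorem 2.** *Let Assumptions 1–4 hold, with $T=O(G^2)$ and $N=O(C^2)$.*

*(i) There are weights $\widehat\omega_{pq}=O_P(1)$, satisfying $\widehat\omega_{pq}\ge\omega_p\omega_q-o_P(1)$, such that*
$$
\sqrt{NT}(\widehat\beta^{\rm CF}-\beta)=Z_{NT}+\frac2{\sigma_u^2}\sum_{p,q}\widehat\omega_{pq}\,\Delta h(p,q)\,\Delta f(p,q)+o_P(1).
$$

*(ii) If $T=o(G^2)$ and $N=o(C^2)$, then $\widehat\omega_{pq}\to\omega_p\omega_q$ in probability, and*
$$
\sqrt{NT}(\widehat\beta^{\rm CF}-\beta)\xrightarrow{d}\mathcal N\big(2b,\ \sigma_v^2/\sigma_u^2\big).
$$

*(iii) If the errors are Gaussian, (i) and (ii) also hold for $\widehat\beta$, with the factor $2$ replaced by $1$.*

Part (ii) applies, with suitable $G$ and $C$, whenever $\max(N,T)\le\min(N,T)^{2-\eta}$. The limit is the same throughout this range, unlike a limit shifted by an incidental parameter bias of order $1/T+1/N$.

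Crossings on only one side are harmless. If each curve has exactly one crossing, part (i) shows that the shift is at least $2|b|$ in magnitude for all the numbers of clusters covered by the theorem.

Cross-fitting doubles the bias, because it halves the number of observations in each average. Under (ii) with Gaussian errors, $2\widehat\beta-\widehat\beta^{\rm CF}$ is therefore correctly centered.

### 3.4 Theory for the split estimator

A crossing contributes to $b$ only if its two types have different paths $H(\alpha,\cdot)$. A coarse comparison of paths is then enough to separate them.

**Theorem 3.** *Let Assumptions 1–4 hold, with sub-Gaussian errors and $\log N\asymp\log T$. Then*
$$
\widehat\beta^{\rm S}-\beta=\frac{Z_{NT}+o_P(1)}{\sqrt{NT}}+O_P\Big(\big(T^{-1}+G^{-2}\big)\big(N^{-1}+C^{-2}\big)\Big).
$$
*In particular, $\sqrt{NT}(\widehat\beta^{\rm S}-\beta)\xrightarrow{d}\mathcal N(0,\sigma_v^2/\sigma_u^2)$ under the growth conditions of Theorem 2. The same limit holds if $G$ and $C$ are as in Corollary 1 and $\max(N,T)\le\min(N,T)^{5-\eta}$ for some $\eta>0$.*

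In the setting of Theorem 2, splitting reduces the approximation bias from order $(NT)^{-1/2}$ to $O_P(1/(NT))$.

## 4 An example

Let the effects be uniform on $[-2,2]$, the errors standard normal, $\beta=0$, and
$$
h=\alpha^2+\gamma^2+\alpha\gamma,\qquad f=\alpha^3-\alpha+\gamma^3-\gamma+\kappa\alpha\gamma.
$$
This design has additive effects and a single interactive factor. Both curves are $s\mapsto(s^2+4/3,\ s^3-s)$. Their only crossing is $(-1,1)$, where the tangents $(\mp2,2)$ are orthogonal. Thus $\Delta h=4$, $\Delta f=4\kappa$ and $\omega_p=\omega_q=J_0/(8\sqrt2)$, where
$$
J_0:=\iint\frac{\phi(s)\phi(t)}{\phi(s)+\phi(t)}\,ds\,dt\approx2.04
$$
and $\phi$ is the standard normal density. Hence $2b=\kappa J_0^2/4\approx1.04\,\kappa$.

The table gives the limiting coverage of nominal 95% intervals with a consistent variance estimator, under the growth conditions of Theorem 2(ii). The entries are computed from the limit laws, not simulated.

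| $\kappa$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\widehat\beta$ | 0.95 | 0.92 | 0.82 | 0.66 |
| $\widehat\beta^{\rm CF}$ | 0.95 | 0.82 | 0.46 | 0.13 |
| $\widehat\beta^{\rm S}$ | 0.95 | 0.95 | 0.95 | 0.95 |

By the implicit function theorem, the crossings and $b$ vary continuously under small $C^2$ perturbations of $H$. Undercoverage therefore occurs on an open set of models. In both of BM's simulation designs, the mean of the regressor increases in each effect, which rules out crossings.

## 5 Conclusion

For almost every model, a count of spare averages can replace the injectivity assumption. With one regressor and scalar effects, crossings can bias inference to first order, and splitting the clusters corrects this. Our results are pointwise in the model and concern exact k-means solutions with deterministic numbers of clusters. We have not shown that the powers of $G$ and $C$ in Theorem 1 are optimal.

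# Appendix

Arguments about the first step are written for units. Those for dates are symmetric.

## A Proof of Lemma 1

Up to a constant, $\varphi^\alpha$ equals $\varphi_A(\alpha):=\varphi_0(\alpha)+A\alpha$, where $A=A_\alpha$ and $\varphi_0$ is $C^2$.

**Part (i).** Fix $0<\theta<s_\alpha$ and $\alpha\in\mathcal A$, and draw $A$ uniformly from a ball of matrices. The maps $\varphi_A$ share a Lipschitz constant. For $r=2^{-j}\operatorname{diam}\mathcal A$, $j\ge0$, let
$$
S_r:=\{\alpha'\in\mathcal A:r/2<\|\alpha'-\alpha\|\le r\},\qquad X_r:=\inf_{\alpha'\in S_r}\frac{\|\varphi_A(\alpha')-\varphi_A(\alpha)\|}{r}.
$$
For $t\le1$, the set $S_r$ contains a $tr$-net with $O(t^{-K_\alpha})$ points. If $X_r\le t$, some net point satisfies $\|\varphi_A(\alpha')-\varphi_A(\alpha)\|\lesssim tr$. For each net point, $A(\alpha'-\alpha)/r$ has a uniformly bounded density on $\mathbb R^{K+1}$. A union bound gives
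$$
\Pr(X_r\le t)\lesssim t^{K+1-K_\alpha}.
$$
Hence $\mathbb EX_r^{-\theta}\lesssim1$, uniformly in $r$ and $\alpha$. Since $L_\theta(\alpha)\le\sum_rr^{2-\theta}X_r^{-\theta}$ and $\theta<2$, Fubini's theorem gives $\int L_\theta<\infty$ for almost every $A$. Countably many balls and exponents suffice, because $L_{\theta'}\lesssim L_\theta$ for $\theta'<\theta$.

**Part (ii).** For $\alpha\ne\alpha'$, put
$$
S(\alpha,\alpha'):=-\frac{\varphi_0(\alpha)-\varphi_0(\alpha')}{\alpha-\alpha'}.
$$
Then $\varphi_A(\alpha)=\varphi_A(\alpha')$ if and only if $S(\alpha,\alpha')=A$. At such a pair, the Jacobian of $S$ has columns $-\dot\varphi_A(\alpha)/(\alpha-\alpha')$ and $\dot\varphi_A(\alpha')/(\alpha-\alpha')$.

Discard the critical values of $S$, which form a null set by Sard's theorem. Also discard $-\dot\varphi_0(\mathcal A)$ and the values of $S$ at pairs containing an endpoint. These lie on finitely many $C^1$ curves. It remains to exclude triple points.

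Cover the interior regular points of $S$ by countably many open sets on which $S$ is a diffeomorphism. The first coordinate of a local inverse through $(\alpha,\alpha')$ has a nonzero gradient orthogonal to $\dot\varphi_A(\alpha')$.

Suppose $A$ has not been discarded and distinct points $\alpha,\alpha',\alpha''$ have the same image. The local inverses through $(\alpha,\alpha')$ and $(\alpha,\alpha'')$ have equal first coordinates at $A$. Their gradients differ, because $\dot\varphi_A(\alpha')$ and $\dot\varphi_A(\alpha'')$ are independent. Thus $A$ is a regular zero of one of countably many real $C^1$ functions. Such zeros form a null set. ∎

## B On Theorem 1

### B.1 Notation

Fix a fold and drop its index. Let $n$ be the number of units clustered and $\tau$ the number of dates averaged. Thus $(n,\tau)=(N/2,T/2)$, or $(N,T)$ for $\widehat\beta$. Write $\delta:=\tau^{-1/2}$, $\varphi:=\varphi^\alpha$, $\pi:=\pi^\alpha$ and $\epsilon:=\epsilon_\alpha$.

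We have $a_i=\bar H(\alpha_i)+\bar\xi_i$, where bars denote averages over the $\tau$ dates. The function $\bar H$ has a deterministic Lipschitz constant. Classes that are Lipschitz in a bounded Euclidean parameter are Donsker, and bounded classes that are continuous in a compact parameter are Glivenko–Cantelli (van der Vaart, 1998, Examples 19.7–19.8). Hence
$$
\|\bar H-\varphi\|_\infty=O_P(\delta),\qquad\|\nabla\bar H-\nabla\varphi\|_\infty=o_P(1).\tag{5}
$$
Put $\rho_i:=1+\|\bar\xi_i\|/\delta$. Given $\mathcal F$, the $\rho_i$ are independent and $\mathbb E[\rho_i^2\mid\mathcal F]\lesssim1$.

For a finite set $\mathcal M'$, let $Q(\mathcal M'):=n^{-1}\sum_i\operatorname{dist}(a_i,\mathcal M')^2$. Let $\mathcal M$ be the optimal set of centers, $m_i$ the center assigned to unit $i$, and
$$
\mathrm{gain}:=\sup_x\{Q(\mathcal M)-Q(\mathcal M\cup\{x\})\}.
$$
The symbol $\Lambda$ denotes an $O_P(1)$ variable that is common to all units and may change between appearances.

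### B.2 Proof of Theorem 1

Suppose $i$ and $j$ share a cluster and $\rho_i\ge\rho_j$. Lemma 3 gives $\|\varphi(\alpha_i)-\varphi(\alpha_j)\|\le\Lambda\epsilon\rho_i$. With $\theta=\theta_\alpha$, it follows that
$$
\|\alpha_i-\alpha_j\|^2\le L_\theta(\alpha_i)(\Lambda\epsilon\rho_i)^\theta.
$$
Both $I$ and $J$ are uniformly distributed, so
$$
D^\alpha\le2(\Lambda\epsilon)^\theta\,\frac1n\sum_iL_\theta(\alpha_i)\rho_i^\theta=O_P(\epsilon^\theta).
$$
The last step uses the integrability of $L_\theta$ and $\mathbb E[\rho_i^\theta\mid\mathcal F]\lesssim1$. By (3), both $E_{NT}$ and $B_{NT}$ are $O_P(\epsilon_\alpha^{\theta_\alpha}\epsilon_\gamma^{\theta_\gamma})$, which is $o_P(1)$. Lemma 2 completes the proof. ∎

### B.3 Auxiliary lemmas

The first lemma follows BM's cross-fitting argument.

**Lemma 2.** *Let Assumption 2 hold. Suppose the partitions of each fold use only data outside that fold, with $o_P(N)$ unit clusters and $o_P(T)$ date clusters. If $E_{NT}=o_P(1)$, the Step 2 estimator equals*
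$$
\beta+\frac{Z_{NT}+o_P(1)}{\sqrt{NT}}+\big(\Sigma_U^{-1}+o_P(1)\big)B_{NT}.
$$
*Under Assumptions 3–4 with Gaussian errors, the same conclusion holds for $\widehat\beta$, with the whole panel as the only fold.*

**Proof.** Treat arrays on a fold as vectors, and let $\Pi^\perp:=\mathrm{Id}-\Pi$. This orthogonal projection has rank $o_P(NT)$. For regressor $k$,
$$
\langle\Pi x_k,\Pi(f+v)\rangle=\langle u_k,v\rangle+\langle\Pi h_k,\Pi f\rangle+\langle\Pi h_k,v\rangle+\langle u_k,\Pi f\rangle-\langle u_k,\Pi^\perp v\rangle.
$$
Condition on $\mathcal F$ and on the data outside the fold. Then $\Pi$ is fixed, while $u_k$ and $v$ are independent and centered, with covariance matrices bounded in operator norm. The conditional second moments of the last three terms are bounded by multiples of $\|\Pi h_k\|^2$, $\|\Pi f\|^2$ and $\operatorname{rank}\Pi^\perp$. Each term is therefore $o_P(\sqrt{NT})$.

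Similarly, $\Pi x_k-u_k=\Pi h_k-\Pi^\perp u_k$ has squared norm $o_P(NT)$. The normalized Gram matrix thus converges to $\Sigma_U$. Summing over folds proves the first claim.

For $\widehat\beta$, let $\Pi_0$ denote ordinary two-way demeaning, so that $\Pi=\Pi\Pi_0$. With i.i.d. Gaussian errors, $(\Pi_0u,\Pi_0v)$ is independent of the effects and of all row and column means of the errors. These variables determine the clusters. Condition on them, and repeat the argument with $(\Pi_0u,\Pi_0v)$ in place of $(u,v)$. This substitution changes $\langle u,v\rangle$ by $O_P(\sqrt{N+T})$ and $\|u\|^2$ by $O_P(N+T)$, and both changes are negligible. ∎

**Lemma 3.** *Under Assumptions 1–3, $\mathrm{gain}=O_P(\epsilon^2/G)$. Moreover,*
$$
\sup_\alpha\operatorname{dist}(\varphi(\alpha),\mathcal M)\le\Lambda\epsilon,\qquad\|\varphi(\alpha_i)-m_i\|\le\Lambda\epsilon\rho_i\quad\text{for all }i.
$$

**Proof.** Divide $\mathcal A$ into $\lfloor(G/2)^{1/K_\alpha}\rfloor^{K_\alpha}$ equal cubes. The images of their midpoints under $\bar H$ form a set $\mathcal M'$ with $Q(\mathcal M')=O_P(\epsilon^2)$. Lemma 4(ii) gives the bound on the gain.

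Choose $c_0$ such that $\Pr(\rho_i\le c_0\mid\mathcal F)\ge1/2$. Since $n/(G\log n)\to\infty$, Chernoff's inequality and a union bound show that, with probability tending to one, every cube contains at least $c_1n/G$ units with $\rho_i\le c_0$. For any $\alpha$ in their cube, these units satisfy $\|a_i-\bar H(\alpha)\|\le c_2\epsilon$.

Let $r:=\operatorname{dist}(\bar H(\alpha),\mathcal M)$. If $r\ge3c_2\epsilon$, adding the center $\bar H(\alpha)$ reduces $Q$ by at least $c_1r^2/(3G)$. Hence $r=O_P(\epsilon)$ uniformly in $\alpha$. Together with (5), this proves the first inequality. The second follows from (5) and
$$
\|\varphi(\alpha_i)-m_i\|\le2\|\varphi(\alpha_i)-a_i\|+\operatorname{dist}(\varphi(\alpha_i),\mathcal M).\qquad∎
$$

### B.4 Technical lemma

**Lemma 4.** *Let $G\ge2$.*

*(i) Deleting any center from $\mathcal M$ increases $Q$ by at least $\mathrm{gain}$.*

*(ii) If $|\mathcal M'|\le G/2$, then $\mathrm{gain}\le18\,Q(\mathcal M')/G$.*

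**Proof.** Adding $x$ to $\mathcal M\setminus\{m\}$ reduces $Q$ at least as much as adding it to $\mathcal M$. Exchanging $m$ for $x$ cannot improve on $\mathcal M$, so (i) follows.

For (ii), we may assume $|\mathcal M|=G$, since otherwise the gain is zero. For each point of $\mathcal M'$, retain a nearest point of $\mathcal M$, and call the retained set $\mathcal M_0$. Then
$$
\operatorname{dist}(a_i,\mathcal M_0)\le2\operatorname{dist}(a_i,\mathcal M')+\operatorname{dist}(a_i,\mathcal M).
$$
Since $Q(\mathcal M)\le Q(\mathcal M')$, this gives $Q(\mathcal M_0)\le9Q(\mathcal M')$. Deleting a center $m\notin\mathcal M_0$ costs at most $n^{-1}\sum_{i:m_i=m}\operatorname{dist}(a_i,\mathcal M_0)^2$. There are at least $G/2$ such centers, and their deletion costs sum to at most $Q(\mathcal M_0)$. Now apply (i). ∎

## C Proof of Proposition 1

Take effects uniform on $[-1,1]^{K_\alpha}$ and $[-1,1]^{K_\gamma}$, standard normal errors, $\beta=0$, and
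$$
H_0=(e_1+e_{K+1})\,\alpha_{(1)}\gamma_{(1)}+\varphi_0(\alpha)+\widetilde\varphi_0(\gamma),
$$
where the subscript $(1)$ denotes the first coordinate.

By (2), a fold's contribution to the first coordinate of $B_{NT}$ is $V_\alpha V_\gamma/4$. Here $V_\alpha$ and $V_\gamma$ are the mean squared deviations of $\alpha_{i(1)}$ and $\gamma_{t(1)}$ from their cluster means. They depend on disjoint sets of effects and errors, so they are independent. It suffices to prove $\mathbb EV_\alpha\gtrsim\delta^{s_\alpha}$.

Given the time effects and all the $a_i$, the $\alpha_i$ are independent. Without singletons, the matrix that removes cluster means has diagonal entries at least $1/2$. Thus $\mathbb EV_\alpha$ is at least half the quadratic Bayes risk for estimating $\alpha_{i(1)}$ from $a_i$ and the time effects. In this problem $a_i\sim\mathcal N(\bar H(\alpha_i),\delta^2\mathrm{Id})$. By (5), $\|\bar H-\varphi\|_\infty\lesssim\delta$ with probability at least $1/2$.

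Suppose an affine map $\chi$, with determinant bounded away from zero, sends a set $U\subset\mathcal A$ into $\mathcal A$. Suppose also that, on $U$, it moves the first coordinate by at least $r$ and satisfies $\|\varphi\circ\chi-\varphi\|\lesssim\delta$. On the event above, the laws of $a_i$ at $\alpha\in U$ and at $\chi(\alpha)$ have total variation distance bounded away from one. The two risks of any estimator then sum to $\gtrsim r^2$. Integrating shows that the Bayes risk is $\gtrsim r^2\operatorname{vol}(U)$.

If $s_\alpha=2$, take $\chi$ to be translation by $\delta e_1$. This gives the bound $\delta^2$.

If $s_\alpha\le1$, choose $\varphi_0$ affine on two small balls around $\pm e_1/2$, sending both centers to zero. Make both affine maps surjective if $s_\alpha=0$. If $s_\alpha=1$, make them injective with distinct hyperplanes as images.

For all small $A_\alpha$, the two balls still contain interior points with the same image. There is an invertible affine map $\chi$ sending the first point to the second such that, near the first point, $\varphi\circ\chi=\varphi$ holds everywhere if $s_\alpha=0$, and on a hyperplane through that point if $s_\alpha=1$. Let $U$ be a small ball around the point, intersected in the second case with the $\delta$-neighborhood of the hyperplane. Then $r\gtrsim1$ and $\operatorname{vol}(U)\gtrsim\delta^{s_\alpha}$. Choose $\widetilde\varphi_0$ in the same way. ∎

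## D On Theorem 2

### D.1 Proof of Theorem 2

By Lemma 6, $D^\alpha=O_P(T^{-1/2})$ and $D^\gamma=O_P(N^{-1/2})$ in every fold. Hence Lemma 2 applies.

Apply (2) to $h$ and $f$, and place small boxes around all crossings and their mirror images. Recall that $|\Delta h\,\Delta f|\lesssim|\alpha-\alpha'|^2|\gamma-\gamma'|^2$. By Lemma 6, the part of the integral in which either pair lies outside these boxes is
$$
O_P\big(T^{-1}N^{-1/2}+T^{-1/2}N^{-1}\big)=o_P\big((NT)^{-1/2}\big).
$$
Each $(p,q)\in\mathcal X_\alpha\times\mathcal X_\gamma$ gives four products of boxes. They have equal masses, and $\Delta h\,\Delta f$ has the same value at their centers. Shrinking the boxes and using continuity gives
$$
\frac1{|\mathcal O_d|}\langle\Pi_dh,\Pi_df\rangle=\frac{\sum_{p,q}\widehat\omega_p^d\,\widehat\omega_q^d\,\Delta h(p,q)\,\Delta f(p,q)+o_P(1)}{\sqrt{(N/2)(T/2)}}.
$$
Set $\widehat\omega_{pq}:=\frac14\sum_d\widehat\omega_p^d\widehat\omega_q^d$. Parts (i) and (ii) follow from Lemmas 2 and 6. For part (iii), there is one fold and the denominator is $\sqrt{NT}$. ∎

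### D.2 Auxiliary lemmas

Let $\mathcal Z:=\{(\alpha,\alpha'):\varphi(\alpha)=\varphi(\alpha')\}$. This set consists of the diagonal, the crossings and their mirror images.

**Lemma 5.** *Under Assumptions 1–4,*
$$
\operatorname{dist}((\alpha,\alpha'),\mathcal Z)\lesssim\|\varphi(\alpha)-\varphi(\alpha')\|.\tag{6}
$$
*For the k-means partition, or any refinement of it, $\int\operatorname{dist}(p,\mathcal Z)^2\,d\pi(p)=O_P(\epsilon^2)$.*

**Proof.** Near the diagonal, (6) holds because $\dot\varphi$ is continuous and nonzero. Near a crossing or its mirror image, it holds because $(\alpha,\alpha')\mapsto\varphi(\alpha)-\varphi(\alpha')$ has an invertible Jacobian. Elsewhere it holds by compactness. By (6) and Lemma 3, the integral is at most $\Lambda\epsilon^2n^{-1}\sum_i\rho_i^2$. ∎

**Lemma 6.** *Let Assumptions 1–4 hold and $T=O(G^2)$.*

*(i) If $U$ is a neighborhood of the off-diagonal points of $\mathcal Z$, then $\int_{U^c}|\alpha-\alpha'|^2d\pi=O_P(\delta^2)$.*

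*(ii) Let $p=(\alpha^1,\alpha^2)$ be a crossing. Let $I_1$ and $I_2$ be disjoint closed intervals centered at $\alpha^1$ and $\alpha^2$ that contain no other coordinate of a crossing. Then $\widehat\omega_p:=\pi(I_1\times I_2)/\delta$ is $O_P(1)$ and is at least $\omega_p-o_P(1)$. If $T=o(G^2)$, then $\widehat\omega_p\to\omega_p$ in probability.*

By (i), changing the intervals changes $\widehat\omega_p$ by $o_P(1)$.

**Proof.** Here $\epsilon\asymp\delta$ and $n\delta\to\infty$. Outside $U$, we have $|\alpha-\alpha'|\lesssim\operatorname{dist}((\alpha,\alpha'),\mathcal Z)$. Part (i) therefore follows from Lemma 5.

For (ii), condition on the time effects. It suffices to treat deterministic sequences $\bar H$ that satisfy (5) with $O$ and $o$ in place of $O_P$ and $o_P$. The proofs of Lemmas 3 and 5 apply along such sequences. The pairs $(\alpha_i,\bar\xi_i)$ are then i.i.d. with independent components.

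Let $\bar\phi$ be the density of $\bar\xi_i/\delta$. Standardized sums of i.i.d. real variables with a density and finite variance converge to the normal law in total variation (Prokhorov, 1952). Applying this to $u$ and $v$ gives $\|\bar\phi-\phi_\Sigma\|_1\to0$.

Write $o_*:=\varphi(\alpha^1)$, $r_i:=\min_k|\alpha_i-\alpha^k|$ and $\lambda_k:=\lambda_{\alpha^k}$. Since $\dot\varphi\ne0$ and there is no triple point, $r_i\asymp\|\varphi(\alpha_i)-o_*\|$.

**Step 1 (Localization).** For $\ell,t>0$, independence of $r_i$ and $\rho_i$ gives
$$
\Pr(r_i\le\ell\delta\rho_i,\ \rho_i\ge t)\lesssim\ell\delta\,\mathbb E[\rho_i\mathbf 1\{\rho_i\ge t\}]\lesssim\ell\delta/t.\tag{7}
$$
Fix $R$. By Lemma 3, a unit whose center is within $R\delta$ of $o_*$ has $r_i\le\Lambda\delta\rho_i$. By (7) with $t=1$, there are $O_P(n\delta)$ such units.

Next, suppose $i$ and $j$ share a cluster and $(\alpha_i,\alpha_j)\in I_1\times I_2$. Let $l\in\{i,j\}$ have the larger $\rho$. The compact set $I_1\times I_2$ meets $\mathcal Z$ only at $p$. Thus (6) and Lemma 3 give
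$$
r_l\le\Lambda\delta\rho_l,\qquad\|m_l-o_*\|\le\Lambda\delta\rho_l,
$$
with $\Lambda$ not depending on $R$. Since $I$ and $J$ are uniform, (7) yields $\widehat\omega_p=O_P(1)$. It also shows that, on $\{\Lambda\le\ell\}$, the contribution to $\widehat\omega_p$ of centers farther than $R\delta$ from $o_*$ is bounded by a variable with mean $O(\ell^2/R)$.

**Step 2 (There are few clusters near the crossing).** Let $G_R$ count the centers within $R\delta$ of $o_*$. We show that $G_R=o_P(n\delta)$.

We first bound $r_*:=\max_i\|a_i-m_i\|$ from below. Write $\bar\phi$ as $\min(\bar\phi,\phi_\Sigma)$ plus a remainder, and mark the units whose noise is drawn from the first component. With probability tending to one, at least $n/2$ units are marked. At least $n^2/(4G)-n\ge n^2/(8G)$ ordered pairs of distinct marked units then share a cluster.

On the event that $i$ is marked, $a_i$ has subdensity at most
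$$
\delta^{-2}\int\mu(\alpha)\,\phi_\Sigma\Big(\frac{a-\bar H(\alpha)}{\delta}\Big)d\alpha\lesssim\delta^{-1}.
$$
The bound holds because $\mathcal A$ is a finite union of intervals, on each of which some coordinate of $\bar H$ has derivative bounded away from zero. The expected number of pairs of distinct marked units within distance $2r$ is therefore $\lesssim n^2r^2/\delta$. Markov's inequality gives $\Pr(r_*\le r)\lesssim Gr^2/\delta+o(1)$, so
$$
1/r_*=O_P\big(\sqrt{G/\delta}\big).
$$

Suppose $G_R\ge2$. For each of these centers $m$, let $n_m$ be its cluster size and $d_m$ its distance to the nearest other such center. The open discs of radii $d_m/2$ around them are disjoint, so $\sum d_m^2\le16R^2\delta^2$.

Each center is the mean of its cluster, so deleting $m$ costs at most $n_md_m^2/n$. Also $\mathrm{gain}\ge r_*^2/n$. Lemma 4(i) gives $r_*\le\sqrt{n_m}\,d_m$. By the Cauchy–Schwarz inequality and Step 1,
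$$
G_Rr_*\le\Big(\sum n_m\Big)^{1/2}\Big(\sum d_m^2\Big)^{1/2}=O_P\big(\delta\sqrt{n\delta}\big).
$$
Thus $G_R=O_P(1+\delta\sqrt{nG})=o_P(n\delta)$.

**Step 3 (The local distribution).** Since the tangents are independent, there are $s_1,s_2=O(\delta)$ such that
$$
\bar H(\alpha^1)+s_1\dot\varphi(\alpha^1)=\bar H(\alpha^2)+s_2\dot\varphi(\alpha^2)=:\bar o.
$$
Note that $\bar o-o_*=O(\delta)$. Put $W_i:=(a_i-\bar o)/\delta$ and $\mathcal S:=\{i:\|W_i\|\le R\}$.

For continuous $\chi$, the measure $\delta^{-1}\mathbb E[\chi(\alpha_i)\mathbf 1\{W_i\in dw\}]$ has density given by the left side of
$$
\frac1\delta\int\chi(\alpha)\mu(\alpha)\,\bar\phi\Big(w-\frac{\bar H(\alpha)-\bar o}{\delta}\Big)d\alpha\ \longrightarrow\ \chi(\alpha^1)\lambda_1(w)+\chi(\alpha^2)\lambda_2(w).\tag{8}
$$
The convergence holds in $L^1(\{\|w\|\le R\})$. To see this, substitute $\alpha=\alpha^k+s_k+\delta s$ with $|s|\le M$. Then $(\bar H(\alpha)-\bar o)/\delta\to s\dot\varphi(\alpha^k)$ uniformly. This part of the integral converges because $\bar\phi\to\phi_\Sigma$ in $L^1$ and translation is continuous in $L^1$. For the remaining $\alpha$ and large $M$, Chebyshev's inequality gives $\Pr(\|W_i\|\le R\mid\alpha_i)\lesssim(\delta/r_i)^2$. Their contribution has $L^1$ norm $O(1/M)$. Letting $M\to\infty$ proves (8).

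Choose a Lipschitz function $\psi:\mathcal A\to[0,1]$ that equals one on $I_1$ and vanishes on $I_2$ and near all other coordinates of crossings. Let $Y_i:=\psi(\alpha_i)$, with cluster means $\bar Y_{g_i}$. By part (i),
$$
\frac1{n\delta}\sum_i(Y_i-\bar Y_{g_i})^2=\frac1{2\delta}\int(\psi(\alpha)-\psi(\alpha'))^2d\pi=\widehat\omega_p+o_P(1).\tag{9}
$$
For any deterministic sequence of measurable functions $\zeta:\mathbb R^2\to[0,1]$,
$$
\frac1{n\delta}\sum_{i\in\mathcal S}(Y_i-\zeta(W_i))^2=\int_{\|w\|\le R}\big\{(1-\zeta)^2\lambda_1+\zeta^2\lambda_2\big\}\,dw+o_P(1).\tag{10}
$$
Indeed, (8) with $\chi=1,\psi,\psi^2$ gives the mean, and the variance is $O(1/(n\delta))$. The integrand is at least $\lambda_1\lambda_2/(\lambda_1+\lambda_2)$, with equality for the continuous function $\zeta_*:=\lambda_1/(\lambda_1+\lambda_2)$.

**Step 4 (Lower bound).** Take $\zeta(W_i)=\mathbb E[Y_i\mid W_i]$, and let $\varepsilon:=(Y_i-\zeta(W_i))_{i\in\mathcal S}$. Let $\mathcal V\subset\mathbb R^{\mathcal S}$ be spanned by $(\zeta(W_i))_{i\in\mathcal S}$ and the cluster indicators restricted to $\mathcal S$.

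By the first inequality in Lemma 3, all clusters that meet $\mathcal S$ have centers within $\Lambda\delta$ of $o_*$. Step 2 then gives $\dim\mathcal V=o_P(n\delta)$.

Given all the $W_i$, the space $\mathcal V$ is fixed, and the entries of $\varepsilon$ are independent, centered and bounded by one. The projection of $\varepsilon$ on $\mathcal V$ thus has conditional expected squared norm at most $\dim\mathcal V$. Therefore
$$
\sum_i(Y_i-\bar Y_{g_i})^2\ge\operatorname{dist}(\varepsilon,\mathcal V)^2=\|\varepsilon\|^2-o_P(n\delta).
$$
Use (9) and (10), and let $R\to\infty$. This gives $\widehat\omega_p\ge\omega_p-o_P(1)$.

**Step 5 (Upper bound).** Now suppose $G\delta\to\infty$. By Lemma 3, $\mathrm{gain}=o_P(\delta^3)$.

Fix $w\in\mathbb R^2$ and $\eta>0$. By (8), there is $c>0$ such that, with probability tending to one, at least $cn\delta$ of the $W_i$ are within $\eta$ of $w$. If $\bar o+\delta w$ were at distance at least $3\eta\delta$ from $\mathcal M$, adding it would reduce $Q$ by at least $3c\eta^2\delta^3$. This event has vanishing probability. Using finite nets of points $w$, we obtain
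$$
\sup_{\|x-\bar o\|\le R\delta}\operatorname{dist}(x,\mathcal M)=o_P(\delta).
$$
Voronoi cells are convex. Hence the cells of centers within $(R-1)\delta$ of $\bar o$ have radii that are uniformly $o_P(\delta)$. With probability tending to one their clusters lie in $\mathcal S$, and $\zeta_*(W_i)$ is constant on each of them up to a uniform $o_P(1)$ error.

The contribution of any cluster to $n\pi(I_1\times I_2)$ is at most its sum of $(Y_i-\bar Y_{g_i})^2$. That sum can only increase if the mean is replaced by another constant. By (10) with $\zeta=\zeta_*$, the clusters above therefore contribute at most $\omega_p+o_P(1)$ to $\widehat\omega_p$. By Step 1, the contribution of all other clusters becomes negligible in probability as $R\to\infty$. ∎

## E Proof of Theorem 3

**Step 1 (The coarse groups).** Let $\Psi(\alpha,\alpha'):=\mathbb E[H(\alpha,\gamma_1)^\top H(\alpha',\gamma_1)]$, which is Lipschitz. Given the unit effects and $i\ne l$, the products $z_{it}^\top z_{lt}$ are i.i.d. over $t$ and uniformly subexponential, with mean $\Psi(\alpha_i,\alpha_l)$. Bernstein's inequality and a union bound give
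$$
\max_{i\ne l}\Big|\frac1\tau\sum_tz_{it}^\top z_{lt}-\Psi(\alpha_i,\alpha_l)\Big|=O_P\Big(\sqrt{\frac{\log N}{T}}\Big)=o_P\Big(\frac1{\log N}\Big).
$$
With probability tending to one, the effects of distinct leaders are therefore separated by a multiple of $1/\log N$. There are then $O(\log N)$ groups, and $O(G\log N)=o(N)$ split clusters.

If unit $i$ has leader $j$, then $\Psi(\alpha_i,\alpha_l)-\Psi(\alpha_j,\alpha_l)=o_P(1)$, uniformly over such pairs and over $l\ne i,j$. The sample becomes dense in $\mathcal A$, uniformly over the deletion of any two points. Choose $\alpha_l$ close to $\alpha_i$, then close to $\alpha_j$, and subtract. This gives
$$
\|H(\alpha_i,\cdot)-H(\alpha_j,\cdot)\|_{L^2(\nu)}=o_P(1).\tag{11}
$$
By the triangle inequality, (11) holds uniformly over all pairs in a common group.

**Step 2 (The approximation error).** Let $\mathcal Z_0^\alpha\subset\mathcal Z$ consist of the pairs with $H(\alpha,\cdot)=H(\alpha',\cdot)$, and define $\mathcal Z_0^\gamma$ symmetrically. The set $\mathcal Z\setminus\mathcal Z_0^\alpha$ is finite, and the distance in (11) is bounded away from zero on a fixed neighborhood of it. With probability tending to one, the measure $\pi$ of the split partition gives no mass to that neighborhood. Outside it, $\operatorname{dist}(p,\mathcal Z_0^\alpha)\lesssim\operatorname{dist}(p,\mathcal Z)$. Lemma 5 yields
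$$
\int\operatorname{dist}(p,\mathcal Z_0^\alpha)^2\,d\pi(p)=O_P(\epsilon_\alpha^2).
$$

The function $\Delta H$ is $C^2$ on $\mathcal A^2\times\Gamma^2$. It vanishes whenever $p\in\mathcal Z_0^\alpha$ or $q\in\mathcal Z_0^\gamma$. Let $p_0$ and $q_0$ be points of these sets nearest to $p$ and $q$. Then
$$
\begin{aligned}
\|\Delta H(p,q)\|&=\|\Delta H(p,q)-\Delta H(p_0,q)-\Delta H(p,q_0)+\Delta H(p_0,q_0)\|\\
&\lesssim\|p-p_0\|\,\|q-q_0\|.
\end{aligned}
$$
By (2), $E_{NT}=O_P(\epsilon_\alpha^2\epsilon_\gamma^2)$. The split partitions use only data outside their fold, so Lemma 2 gives the expansion. Under either set of growth conditions in the theorem, $\sqrt{NT}\,(T^{-1}+G^{-2})(N^{-1}+C^{-2})\to0$, which gives the normal limit. ∎
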